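# ARE INDEPENDENCE AND EXCHANGEABILITY THE TWO EXTREMES? FARTHEST PAIRS OF COMPLETELY RANDOM VECTORS IN THE WASSERSTEIN DISTANCE

Claude

*Autonomous unpublished manuscript*

Wasserstein measures of dependence for Bayesian nonparametric priors treat independence and exchangeability as the two ends of a scale. We ask whether they are the two most distant completely random vectors with a given common marginal of finite variance. For the Wasserstein distance between Lévy measures, any number $k$ of groups and any infinitely active marginal, we prove that exchangeability is the unique farthest point from independence. For two groups with gamma marginals, it is also a farthest point in the distance between the random vectors themselves. Nevertheless, for every $k\ge2$ and in both distances, there are marginals for which two intermediate priors are strictly farther apart than independence and exchangeability. At the level of Lévy measures, this is impossible when the inverse tail integral is log-concave. It is also impossible among homogeneous Lévy copulas if $k=2$, or under a unimodality condition met by generalized gamma marginals. For $k\ge6$ and suitable marginals it does occur among homogeneous Lévy copulas, and we find the largest possible excess in that class when $k$ is a fourth power.

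*Key words and phrases.* Bayesian nonparametrics, completely random vectors, dependence, Fréchet class, Lévy copula, Wasserstein distance.

**1. Introduction.** A prior for $k$ partially exchangeable samples is often obtained by transforming each component of a completely random vector (CRV) $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_k)$, that is, a vector of random measures with jointly independent increments. Once the common law of the components is fixed, the possible dependence structures form a Fréchet class. Two of its members stand out. The vector $\tilde{\boldsymbol\mu}^{\rm ind}$ has independent components and allows no borrowing of information. The comonotonic vector $\tilde{\boldsymbol\mu}^{\rm co}$ has equal components and makes all observations exchangeable.

Catalano, Lijoi and Prünster [4] compare CRVs through
$$d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')=\sup_A\mathcal W(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\mu}'(A)),\tag{1}$$
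where $A$ ranges over Borel sets and $\mathcal W$ is the Euclidean 2-Wasserstein distance. They bound (1) by a transport cost between Lévy measures, which Catalano, Lavenant, Lijoi and Prünster [3] identify with the extended Wasserstein distance $\mathcal W_*$ of [6, 7]. Both papers regard independence and exchangeability as the two extreme cases, and [3] proves that independence is the unique farthest point from exchangeability in $\mathcal W_*$.

This leaves two questions. Is exchangeability, in turn, the farthest point from independence? And is their distance the diameter of the Fréchet class? The first must be answered to turn the distance from independence into an index. The second decides whether the distance between the two extremes is a valid scale for comparing arbitrary models. Both require lower bounds on multivariate couplings, whereas transport to a comonotonic vector is a one-dimensional problem. For probability measures, a version of the first question was posed by Catalano and Lavenant [2]. Ansari [1] solved it for uniform marginals and Schrott [13] treated Gaussian ones, but neither law arises from a random measure with independent increments. To our knowledge, the second question has not been raised for CRVs.

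We answer the first question affirmatively for $\mathcal W_*$, for all $k$ and all marginals with finite variance (Theorem 2). We do the same for $d_{\mathcal W}$ in the main example of [4], two groups with gamma marginals (Theorem 3). The answer to the second question is negative, even for $k=2$. For suitable marginals, a prior that shares only its large jumps and one that shares only its small jumps are farther apart than independence and exchangeability (Theorem 4).

We then study the diameter in $\mathcal W_*$. Theorem 5 bounds it for every marginal, and the bound is exact when the inverse tail integral is log-concave. For homogeneous Lévy copulas, which include the Clayton and GM models of [4], Theorem 7 determines the diameter up to a divisibility constraint. When the constraint is met, a farthest pair is obtained by arranging the groups in a table and making one prior exchangeable within rows and the other within columns. Independence and exchangeability correspond to a table with a single row, which is optimal for generalized gamma marginals but not in general.

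The main tool is the round-robin procedure from the theory of fair division: the groups take turns in claiming their largest remaining jump. For homogeneous Lévy copulas we use a duality argument instead.

Section 2 fixes the notation. Section 3 treats the distance from independence, Section 4 the diameter of the Fréchet class, and Section 5 homogeneous Lévy copulas. Section 6 specializes the results to common models and lists the cases that remain open. The proofs are collected in Section 7.

**2. Preliminaries.** Let $k\ge2$ and $\mathbb R_+^k=[0,\infty)^k\setminus\{\mathbf 0\}$. We write $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for their sum. A *marginal* is a nonzero measure $\pi$ on $(0,\infty)$ with $\int(s+s^2)\,\pi(ds)<\infty$. It is *regular* if, as in [4], it has infinite mass and a density $\pi(s)$. Put
$$U(s)=\pi((s,\infty)),\qquad q(t)=\inf\{s>0:U(s)\le t\},\qquad M=\int s^2\,\pi(ds),$$
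with $q(\infty)=0$. We call $q$ the inverse tail integral. It maps Lebesgue measure on $\{q>0\}$ to $\pi$.

The Fréchet class $\mathcal F_k(\pi)$ consists of the measures $\nu$ on $\mathbb R_+^k$ whose coordinate projections, restricted to $(0,\infty)$, all equal $\pi$. Given $\alpha>0$ and a diffuse probability $P_0$ on a Polish space $\mathbb X$, each $\nu$ defines a CRV without drift or fixed atoms, with Lévy intensity $\alpha P_0(dx)\nu(d\mathbf s)$. The member $\nu^{\rm ind}$ carried by the axes gives $\tilde{\boldsymbol\mu}^{\rm ind}$, and the member $\nu^{\rm co}$ carried by the diagonal gives $\tilde{\boldsymbol\mu}^{\rm co}$.

DEFINITION 1. The extended Wasserstein distance is given by $\mathcal W_*(\nu,\nu')^2=\inf\int\|\mathbf x-\mathbf y\|^2d\eta$. The infimum is over measures $\eta$ on $\mathbb R_+^{2k}$ whose two projections, restricted to $\mathbb R_+^k$, are $\nu$ and $\nu'$.

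This is a metric on measures with finite second moment [3, 6, 7], and all diameters below refer to it. The inequality in the next statement is due to [4], Theorem 5; see also [3].

PROPOSITION 1. *If $\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}'$ correspond to $\nu,\nu'\in\mathcal F_k(\pi)$, then $d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')^2/\alpha\le\mathcal W_*(\nu,\nu')^2$. The left-hand side converges to the right-hand side as $\alpha\to0$.*

A *matching* of $\nu,\nu'\in\mathcal F_k(\pi)$ is a measure on $\mathbb R_+^k\times\mathbb R_+^k$ whose projections are at most $\nu$ and $\nu'$. Since unmatched mass can be sent to the origin,
$$\mathcal W_*(\nu,\nu')^2=2kM-2\mathcal A(\nu,\nu'),\qquad \mathcal A(\nu,\nu')=\sup_{\eta\text{ matching}}\int\langle\mathbf x,\mathbf y\rangle\,d\eta.\tag{2}$$
For $a,b\ge0$ define
$$c(a,b)=\int_0^\infty q(t/a)\,q(t/b)\,dt=\int_0^\infty\!\!\int_0^\infty\min\{aU(u),bU(v)\}\,du\,dv.\tag{3}$$
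By [4], Theorem 10, and its extension to $k$ groups in [3],
$$\delta_k^2:=\mathcal W_*(\nu^{\rm ind},\nu^{\rm co})^2=2kM-2c(1,k).$$

**3. Distance from independence.** For $\nu\in\mathcal F_k(\pi)$, let $\bar q_\nu$ be the inverse tail integral of the image of $\nu$ under $\mathbf s\mapsto\max_is_i$. Clearly $\bar q_\nu\ge q$.

THEOREM 2. *For every marginal $\pi$ and every $\nu\in\mathcal F_k(\pi)$,*
$$\mathcal W_*(\nu,\nu^{\rm ind})^2\le\delta_k^2-2\int_0^\infty q(t)\{\bar q_\nu(kt)-q(kt)\}\,dt.$$
*If $\pi$ has infinite mass, $\nu^{\rm co}$ is the unique farthest point from $\nu^{\rm ind}$.*

Under infinite activity, $\mathcal W_*(\nu,\nu^{\rm ind})^2/\delta_k^2$ is therefore an index in $[0,1]$. It equals 0 only under independence and 1 only under exchangeability.

Theorem 2 does not imply the same ordering for $d_{\mathcal W}$, since Proposition 1 gives only an upper bound at a fixed $\alpha$. We obtain that ordering for the gamma marginal $\pi(s)=e^{-s}/s$.

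THEOREM 3. *Let $k=2$ and let $\tilde{\boldsymbol\mu}$ be a CRV whose marginals are gamma random measures with base measure $\alpha P_0$. For every $\alpha>0$ and every Borel set $A$,*
$$\mathcal W(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\mu}^{\rm ind}(A))\le\mathcal W(\tilde{\boldsymbol\mu}^{\rm co}(A),\tilde{\boldsymbol\mu}^{\rm ind}(A)).$$
*In particular, $d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}^{\rm ind})\le d_{\mathcal W}(\tilde{\boldsymbol\mu}^{\rm co},\tilde{\boldsymbol\mu}^{\rm ind})$.*

Thus the distance evaluated in [4], Corollary 4, is the largest possible distance from independence.

**4. Diameter of the Fréchet class.** By Theorem 2 and [3], each of $\nu^{\rm ind}$ and $\nu^{\rm co}$ is the farthest point from the other. Yet they need not form a farthest pair.

THEOREM 4. *For every $k\ge2$ there are a regular marginal $\pi$ and $\nu,\nu'\in\mathcal F_k(\pi)$ with $\mathcal W_*(\nu,\nu')>\delta_k$. For all sufficiently small $\alpha$, the corresponding CRVs satisfy*
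$$d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')>d_{\mathcal W}(\tilde{\boldsymbol\mu}^{\rm ind},\tilde{\boldsymbol\mu}^{\rm co}).$$

In the example, the jumps of $\tilde{\boldsymbol\mu}$ are common to all groups above a threshold and group-specific below it. The vector $\tilde{\boldsymbol\mu}'$ does the opposite, with a higher threshold. The next result limits how far apart any two priors can be.

THEOREM 5. *For every marginal $\pi$,*
$$\operatorname{diam}^2\mathcal F_k(\pi)\le2kM-2k\int_0^\infty\inf_{t\le a\le kt}q(a)\,q((k+1)t-a)\,dt.$$

COROLLARY 6. *Let $\pi$ have infinite mass.*

(i) *If $\log q$ is concave, then $\operatorname{diam}\mathcal F_k(\pi)=\delta_k$.*

(ii) *If $\log q$ is convex, then $\operatorname{diam}^2\mathcal F_k(\pi)\le2kM(k-1)/(k+1)$, with equality for $q(t)=e^{-t}$.*

REMARK 1. Suppose that $\pi$ is regular, with density positive exactly on an interval $(0,s_0)$, where $s_0\le\infty$. Then $\log q$ is the inverse of $v\mapsto U(e^v)$. Hence (i) applies if $s\pi(s)$ is nondecreasing on $(0,s_0)$, and (ii) applies if it is nonincreasing.

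**5. Homogeneous Lévy copulas.** For $\mathbf x\in[0,\infty)^k$, let $\Lambda_{\mathbf x}$ be the image of Lebesgue measure on $(0,\infty)$ under $t\mapsto(q(t/x_1),\dots,q(t/x_k))$, restricted to $\mathbb R_+^k$. Note that $\Lambda_{a\mathbf x}=a\Lambda_{\mathbf x}$.

DEFINITION 2. The class $\mathcal H_k(\pi)\subset\mathcal F_k(\pi)$ consists of the measures $\nu_{\boldsymbol\xi}=\mathbb E\Lambda_{\boldsymbol\xi}$, where $\boldsymbol\xi$ is a nonnegative random vector with $\mathbb E\xi_i=1$ for all $i$.

The Lévy copula [10] of $\nu_{\boldsymbol\xi}$ is $\mathbb E\min_i(u_i\xi_i)$, which is homogeneous of order one. The construction is the spectral representation of extreme value theory [5]. Independent Weibull variables $\xi_i$ with a common shape give the Clayton family. The class also contains the GM measures $z\nu^{\rm ind}+(1-z)\nu^{\rm co}$, for $z\in[0,1]$.

For a further example, place the groups in distinct cells of an $m\times n$ table, where $mn\ge k$. Let $\nu^{\rm row}$ describe random measures that are equal within rows and independent across rows. It corresponds to $\boldsymbol\xi=m\mathbf 1_R$, where $\mathbf 1_R$ indicates the groups in a uniformly chosen row $R$. Define $\nu^{\rm col}$ in the same way with columns.

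THEOREM 7. *For every marginal $\pi$,*
$$2kM-2\min_{m,n\in\mathbb N,\ mn\ge k}c(m,n)\ \le\ \operatorname{diam}^2\mathcal H_k(\pi)\ \le\ 2kM-2\min_{m\in[1,k]}c(m,k/m).$$
*If the last minimum is attained at an integer $m$ dividing $k$, the bounds coincide. In that case the measures $\nu^{\rm row},\nu^{\rm col}$ of the $m\times(k/m)$ table form a farthest pair in $\mathcal H_k(\pi)$.*

The choice $m=1$ gives exchangeability and independence. The next two results give conditions under which this pair is optimal.

COROLLARY 8. *If $t\mapsto tq(t)^2$ is unimodal, then $\operatorname{diam}\mathcal H_k(\pi)=\delta_k$ for every $k\ge2$.*

THEOREM 9. *For every marginal $\pi$, $\operatorname{diam}\mathcal H_2(\pi)=\delta_2$.*

With six or more groups, a condition on the marginal is unavoidable.

THEOREM 10. (i) *For every $k\ge6$ there is a regular marginal with $\operatorname{diam}\mathcal H_k(\pi)>\delta_k$.*

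(ii) *For every $k\ge2$ and every marginal,*
$$\frac{\operatorname{diam}^2\mathcal H_k(\pi)}{\delta_k^2}\le1+\frac{(k^{1/4}-1)^2}{k-1},\qquad\frac{\operatorname{diam}^2\mathcal F_k(\pi)}{\delta_k^2}\le1+\frac1{\sqrt k}.$$

(iii) *Over regular marginals, the supremum of the first ratio equals its bound when $k$ is a fourth power. The supremum of the second is $1+k^{-1/2}-O(k^{-3/4})$ as $k\to\infty$.*

**6. Farthest pairs in nonparametric models.**

6.1. *Generalized gamma marginals.* Let $\pi(s)=s^{-1-\sigma}e^{-bs}$, with $b>0$ and $0\le\sigma<1$. The function $e^v\pi(e^v)$ is log-concave, and so is its tail integral $U(e^v)$. Therefore $s^2U(s)$ and $tq(t)^2$ are unimodal. By Corollary 8, no two Clayton or GM priors are farther apart in $\mathcal W_*$ than independence and exchangeability, whatever the number of groups.

For gamma marginals and $k=2$ we have $M=1$, and $\delta_2^2$ is the constant $\gamma\approx1.24$ of [4]. The bound $d_{\mathcal W}^2\le\gamma\alpha$, proved there for one pair, thus holds for every pair with homogeneous Lévy copulas. Corollary 6(ii) gives $d_{\mathcal W}^2\le4\alpha/3$ for every pair in $\mathcal F_2(\pi)$, including compound random measures.

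6.2. *Beta marginals.* The beta process [8] has $\pi(s)=\beta s^{-1}(1-s)^{\beta-1}$ on $(0,1)$. For $0<\beta\le1$, Corollary 6(i) shows that independence and exchangeability realize the diameter of the whole Fréchet class. For $\beta=1$ its square is $k(k-1)/(k+1)$.

6.3. *Remaining cases.* We have not determined the diameter of the whole Fréchet class for gamma marginals. For $k=2$, our results place its square between $\gamma$ and $4/3$. We also do not know whether Theorem 9 extends to $k=3,4,5$, or whether Theorem 3 extends to other marginals or to more groups.

**7. Proofs.**

7.1. *Background results.* By (3), $c$ is symmetric, nondecreasing, concave and positively homogeneous, hence superadditive. Also $c(1,1)=M$, and $c(1,k)\le\sqrt kM$ by the Cauchy–Schwarz inequality.

We use three known facts.

- *Mecke's formula* ([11], Theorem 4.1). If $\mathcal N$ is a Poisson process with intensity $\Gamma$ and $f,g\ge0$, then $\mathbb E\{f(\mathcal N)\int g\,d\mathcal N\}=\int g(z)\,\mathbb Ef(\mathcal N+\delta_z)\,\Gamma(dz)$.
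- *Convex ordering of gamma laws* [14]. If $F_\theta$ is the gamma$(\theta,1)$ distribution function, then $F_{2\theta}^{-1}\circ F_\theta$ is concave.
- *Small-time limit* ([12], Corollary 8.9). If $(\mathbf X_\alpha)$ is a Lévy process with Lévy measure $\nu$, then $\alpha^{-1}\mathbb Ef(\mathbf X_\alpha)\to\int f\,d\nu$ as $\alpha\to0$, for bounded continuous $f$ vanishing near the origin.

We next describe the *round robin* of $\nu\in\mathcal F_k(\pi)$. Fix $n\in\mathbb N$ and $\epsilon>0$. Put $\lfloor s\rfloor_n=\min\{n,2^{-n}\lfloor2^ns\rfloor\}$, $q_n=\lfloor q\rfloor_n$ and $\bar q_n=\lfloor\bar q_\nu\rfloor_n$. Round every coordinate in this way and discard the origin. This turns $\nu$ into a finite measure with at most $K$ atoms, where $K$ depends only on $n$ and $k$.

Form a list of *items* in which an atom of mass $m$ appears $\lfloor m/\epsilon\rfloor$ times, and append countably many zero vectors. Each nonzero item represents a *piece* of $\nu$ of mass $\epsilon$, carried by vectors that dominate the item coordinatewise. The pieces add up to at most $\nu$, and less than $\epsilon$ is lost at each atom.

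For each group $i$, rank all items by nonincreasing $i$th coordinate. The bound on the lost mass gives:

(R1) The item of rank $a$ has $i$th coordinate at least $q_n(\epsilon(a+K))$. Likewise, at least $a$ items have maximal coordinate at least $\bar q_n(\epsilon(a+K))$.

In each round, groups $1,\dots,k$ successively pick their best ranked unused item, so that $j$ rounds take $kj$ steps. For a fixed group, let $r_j$ be the rank of its $j$th pick. Then:

(R2) The sequence $r_j$ is strictly increasing, $r_j\le kj$, and all items of rank at most $r_j$ are picked in the first $j$ rounds.

We always let $\epsilon\to0$ first and $n\to\infty$ afterwards. For the first limit we use that $\epsilon\sum_{j\ge1}h(\epsilon(j+L))\to\int_0^\infty h$ for nonincreasing $h\ge0$ and fixed $L\ge0$.

7.2. *Proof of Proposition 1.* Take $\eta$ as in Definition 1. Let $(\mathbf X,\mathbf Y)$ be the sum of the points of a Poisson process with intensity $\alpha P_0(A)\eta$. This couples $\tilde{\boldsymbol\mu}(A)$ and $\tilde{\boldsymbol\mu}'(A)$. The means agree, so $\mathbb E\|\mathbf X-\mathbf Y\|^2=\alpha P_0(A)\int\|\mathbf x-\mathbf y\|^2d\eta$, which proves the inequality.

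Now let $\eta_\alpha$ be an optimal coupling of $\tilde{\boldsymbol\mu}(\mathbb X)$ and $\tilde{\boldsymbol\mu}'(\mathbb X)$, divided by $\alpha$. Its second moment is bounded uniformly in $\alpha\le1$. Every sequence $\alpha\to0$ therefore has a subsequence along which $\eta_\alpha$ converges vaguely on $\mathbb R_+^{2k}$, with no mass escaping to infinity. By the small-time limit, the limiting measure is admissible in Definition 1. Lower semicontinuity yields $\liminf\int\|\mathbf x-\mathbf y\|^2d\eta_\alpha\ge\mathcal W_*(\nu,\nu')^2$. □

7.3. *Proof of Theorem 2.* Run the round robin of $\nu$. Match the piece picked by group $i$ in round $j$ with the part $\{q(t)\mathbf e_i:\epsilon(j-1)<t<\epsilon j\}$ of $\nu^{\rm ind}$.

By (R1) and (R2), each group's pick in round $j$ is at least $q_n(\epsilon(kj+K))$ in its own coordinate. Just before step $kj$, some unused item has a coordinate of size at least $\bar q_n(\epsilon(kj+K))$. That item was available throughout round $j$, so the corresponding group obtained at least this value. Hence
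$$\mathcal A(\nu,\nu^{\rm ind})\ge\epsilon\sum_{j\ge1}h_n(\epsilon(j+K)),\qquad h_n(t)=q(t)\{(k-1)q_n(kt)+\bar q_n(kt)\}.$$
Let $\epsilon\to0$ and use monotone convergence in $n$. Since $k\int q(t)q(kt)\,dt=c(1,k)$, the inequality follows from (2).

If $\pi$ has infinite mass, then $q>0$, so $\mathcal W_*(\nu,\nu^{\rm ind})=\delta_k$ forces $\bar q_\nu=q$ almost everywhere. Then $\int\max_ls_l^2\,d\nu=M=\int s_i^2\,d\nu$ for all $i$, and $\nu$ is carried by the diagonal. □

7.4. *Proof of Theorem 3.* We may assume $\theta=\alpha P_0(A)>0$. The vector $\tilde{\boldsymbol\mu}(A)$ has Lévy measure $\theta\nu$ with $\nu\in\mathcal F_2(\pi)$. Let $V\sim{\rm gamma}(\theta,1)$ and $T=F_{2\theta}^{-1}\circ F_\theta$. For $s>0$ put
$$\Delta(s)=\mathbb E\{T(V+s)-T(V)\},\qquad R(s)=s\,\mathbb E\frac{T(V+s)}{V+s},\qquad w=\Delta\circ q.$$
The map $T$ is increasing and concave with $T(0)=0$. Hence $\Delta$ is increasing, $\Delta(s)/s$ is nonincreasing, and $0<\Delta\le R$.

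Let $\mathbf Z$ have independent gamma$(\theta,1)$ coordinates. An optimal coupling of $(V,V)$ and $\mathbf Z$ maximizes $\mathbb EV(Z_1+Z_2)$, which is achieved by $Z_1+Z_2=T(V)$. By Mecke's formula,
$$\mathcal W(\tilde{\boldsymbol\mu}^{\rm co}(A),\tilde{\boldsymbol\mu}^{\rm ind}(A))^2=4\theta-2\operatorname{Cov}(T(V),V)=4\theta-2\theta\int_0^\infty w(t)q(t)\,dt.$$
It therefore suffices to find couplings of $\mathbf X\overset{\rm d}=\tilde{\boldsymbol\mu}(A)$ and $\mathbf Z$ for which $\sum_l\operatorname{Cov}(X_l,Z_l)$ is asymptotically at least $\theta\int wq$.

*Step 1: The coupling.* Run the round robin of $\nu$, letting each zero item represent mass $\epsilon$ at the origin. To the points $\mathbf y$ of the piece picked by group $i$ in round $j$, attach three marks:

- the label $i$;
- a time $\tau$, uniform on $(2\epsilon(j-1),2\epsilon j)$ and independent of $\mathbf y$;
- a second label $i'\in\{1,2\}$ that, given $(\mathbf y,i,\tau)$, equals $i$ with probability $\frac12\{1+\Delta(q(\tau))/R(q(\tau))\}$.

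Let $\Gamma$ be the sum of the resulting measures. Under $\Gamma$, the pair $(\tau,i')$ has the law of Lebesgue measure times the uniform distribution on $\{1,2\}$.

Take a Poisson process with intensity $\theta\Gamma$. Let $V_l$ be the sum of $q(\tau)$ over its points with $i'=l$. Then $V_1,V_2$ are independent gamma$(\theta/2,1)$ variables, and we set $\mathbf V=(V_1,V_2)$ and $V=V_1+V_2$. Let $\mathbf X$ be the sum of the points $\mathbf y$, plus an independent infinitely divisible term for the part of $\theta\nu$ not covered by the pieces. Then $\mathbf X\overset{\rm d}=\tilde{\boldsymbol\mu}(A)$.

Independently of all this, take independent $G\sim{\rm gamma}(\theta,1)$ and $G_1,G_2\sim{\rm gamma}(\theta/2,1)$. Set
$$Z_l=T(V)\,\frac{GV_l/V+G_l}{G+G_1+G_2}.$$
Since $\mathbf V/V$ is independent of $V$, the two numerators are independent gamma$(\theta,1)$ variables, jointly independent of $V$. The fractions thus form a Dirichlet$(\theta,\theta)$ vector independent of $T(V)\sim{\rm gamma}(2\theta,1)$. Hence $\mathbf Z$ has the required law.

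*Step 2: The covariance.* Given $\mathbf X$ and the Poisson process, $Z_l$ has mean
$$f_l(\mathbf V)=T(V)\Big(\frac14+\frac{V_l}{2V}\Big).$$
From $\mathbb E(V_l\mid V)=V/2$ we obtain
$$\mathbb E\{f_l(\mathbf V+s\mathbf e_{i'})-f_l(\mathbf V)\}=\tfrac12\Delta(s)\pm\tfrac14R(s),$$
with the plus sign exactly when $i'=l$. Averaging over $i'$ gives $\frac34\Delta(s)$ if $i=l$, and $\frac14\Delta(s)$ otherwise. By Mecke's formula,
$$\operatorname{Cov}(X_l,Z_l)=\frac\theta4\int w(\tau)\,y_l\,(1+2\cdot1_{\{i=l\}})\,d\Gamma.\tag{4}$$

*Step 3: Counting.* Fix $l$, and let ranks refer to group $l$. For each item picked in round $j$, record $w(2\epsilon j)$ times its $l$th coordinate. Record this number three times if group $l$ picked the item, and once otherwise. Since $w$ is nonincreasing, (4) is at least $\theta\epsilon/4$ times the sum of the records.

Given $N\ge1$, set $r_0=0$ and choose $j\ge1$ with $r_{j-1}+2(j-1)<N\le r_j+2j$. Let $a=\min\{r_j,N-2(j-1)\}$. The items of rank at most $a$ are picked within $j$ rounds. They include the first $j-1$ picks of group $l$, and also the $j$th if $a=r_j$. They therefore produce at least $N$ records, each at least $w(2\epsilon j)\,q_n(\epsilon(a+K))$.

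Since $a\le2j$ and $a+2j\le N+2$, the $N$th largest record is at least $\Phi_n(\epsilon(N+2+2K))$, where
$$\Phi_n(t)=\inf\{q_n(u)w(v):0<u\le v,\ u+v\le t\}.$$
By Remark 1, $\log q$ is convex. For such $u,v$ and $m=(u+v)/2$,
$$q(u)w(v)=q(u)q(v)\frac{\Delta(q(v))}{q(v)}\ge q(m)^2\frac{\Delta(q(m))}{q(m)}\ge q(t/2)\,w(t/2).$$
Also $w(v)\ge w(t)>0$ and $q_n(u)\ge\min\{n,\,q(u)(1-2^{-n}/q(t))\}$. It follows that $\liminf_n\Phi_n(t)\ge q(t/2)w(t/2)$.

Sum over $N$, let $\epsilon\to0$, and apply Fatou's lemma in $n$. Each of the two covariances is asymptotically at least
$$\frac\theta4\int_0^\infty q(t/2)w(t/2)\,dt=\frac\theta2\int_0^\infty w(t)q(t)\,dt.\qquad\square$$

7.5. *Proof of Theorem 4.* Given $q$, define two members of the Fréchet class as images of Lebesgue measure in $t$:

- $\nu$ has jumps $q(t)\mathbf 1$ for $t<k$, and jumps $q(t)\mathbf e_i$ for $t\ge k$ and each $i$;
- $\nu'$ has jumps $q(t)\mathbf e_i$ for $t<1$ and each $i$, and jumps $q(t)\mathbf 1$ for $t\ge1$.

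First let $q$ equal $2k$ on $(0,1)$, $1$ on $[1,k)$, $1/4$ on $[k,k^2)$ and $0$ afterwards. Then
$$c(1,k)=4k^2+2k(k-1)+k(k-1)/4.$$
The table lists the inner products between atoms of $\nu$ (rows) and of $\nu'$ (columns), together with two nonnegative functions $\phi$ and $\psi$ on these atoms.

| | $2k\mathbf e_l$, $\psi=k$ | $\mathbf 1$, $\psi=1/4$ | $\mathbf 1/4$, $\psi=1/16$ |
|---|---|---|---|
| $2k\mathbf 1$, $\phi=4k^2-k$ | $4k^2$ | $2k^2$ | $k^2/2$ |
| $\mathbf 1$, $\phi=k$ | $2k$ | $k$ | $k/4$ |
| $\mathbf e_i/4$, $\phi=0$ | at most $k/2$ | $1/4$ | $1/16$ |

Every entry is at most $\phi+\psi$. The first two rows have masses $1$ and $k-1$, and the columns have total masses $k$, $k-1$ and $k^2-k$. Therefore
$$\mathcal A(\nu,\nu')\le\int\phi\,d\nu+\int\psi\,d\nu'=c(1,k)-\frac{(k-1)(3k-4)}{16}<c(1,k).$$

Now smooth $q$ and add a small multiple of $e^{-t}$. This gives an integrable $\tilde q>0$ with negative derivative, arbitrarily close to $q$ in $L^2$. It is the inverse tail integral of a regular marginal. Replacing $q$ by $\tilde q$ moves each of $\nu,\nu',\nu^{\rm ind},\nu^{\rm co}$ by at most $\sqrt k\,\|q-\tilde q\|_2$, so the strict inequality persists. The claim on $d_{\mathcal W}$ follows from Proposition 1. □

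7.6. *Proofs of Theorem 5 and Corollary 6.* Run the round robins of $\nu$ and $\nu'$ separately, and match the pieces picked at the same step. Fix a group $i$, and let $r_j,r_j'$ be the ranks of its picks in the two lists.

We claim that for every $j$ there are positive integers $a\le r_j$ and $b\le r'_j$, with $a+b\le(k+1)j$, such that at least $j$ matched pairs have ranks at most $a$ and $b$, respectively.

If $r_j+r_j'\le(k+1)j$, take $a=r_j$ and $b=r'_j$, and use the first $j$ picks of group $i$. Otherwise choose $a\le r_j$ and $b\le r_j'$ with $a+b=(k+1)j$. By (R2), among the first $kj$ steps there are $a$ whose item in the first list has rank at most $a$. There are also $b$ whose item in the second list has rank at most $b$. At least $a+b-kj=j$ steps have both properties, which proves the claim.

By (R1), the $j$th largest product of $i$th coordinates among matched items is at least $\Psi_n(\epsilon(j+K))$, where
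$$\Psi_n(t)=\inf\{q_n(u)q_n(v):0<u,v\le kt,\ u+v\le(k+1)t\}=\inf_{t\le u\le kt}q_n(u)\,q_n((k+1)t-u).$$
The first expression shows that $\Psi_n$ is nonincreasing. Summing over $j$ and $i$ and letting $\epsilon\to0$ gives $\mathcal A(\nu,\nu')\ge k\int\Psi_n$. Since $q_n\uparrow q$ uniformly on $[t,kt]$, Theorem 5 follows by monotone convergence.

If $\log q$ is concave, the infimum in Theorem 5 is $q(t)q(kt)$, and the bound equals $\delta_k^2$. If $\log q$ is convex, the infimum is $q((k+1)t/2)^2$, whose integral is $2M/(k+1)$. Both cases apply to $q(t)=e^{-t}$. □

7.7. *Proof of Theorem 7.* The jumps of $\nu^{\rm row}$ are $s\mathbf 1_R$, with $s$ distributed according to at most $m\pi$. Those of $\nu^{\rm col}$ are $s'\mathbf 1_C$, with $s'$ distributed according to at most $n\pi$. A row and a column share at most one group, so the inner product is at most $ss'$. Any matching gives mass at most $\min\{mU(u),nU(v)\}$ to $\{s>u,s'>v\}$. By (3), $\mathcal A(\nu^{\rm row},\nu^{\rm col})\le c(m,n)$, which proves the lower bound.

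It remains to prove that $\mathcal A(\nu_{\boldsymbol\xi},\nu_{\boldsymbol\xi'})\ge c_*$, where $c_*=\min_{m\in[1,k]}c(m,k/m)>0$.

*Step 1: Reduction.* Since $\Lambda_{a\mathbf x}=a\Lambda_{\mathbf x}$, we may tilt the law of $\boldsymbol\xi$ by $\sum_i\xi_i/k$ and rescale, so that $\sum_i\xi_i=k$. We do the same for $\boldsymbol\xi'$. For $a\ge b$ we have $q(\cdot/a)\ge q(\cdot/b)$, so $\|q(\cdot/a)-q(\cdot/b)\|_2^2\le(a-b)M$. Hence
$$\mathcal W_*(\nu_{\boldsymbol\xi},\nu_{\boldsymbol\zeta})^2\le M\,\mathbb E\|\boldsymbol\xi-\boldsymbol\zeta\|_1.$$
Taking conditional expectations on fine partitions, we may therefore assume that $\boldsymbol\xi$ and $\boldsymbol\xi'$ take finitely many values $\mathbf x$ and $\mathbf y$, with positive probabilities $p_{\mathbf x}$ and $p'_{\mathbf y}$.

*Step 2: Duality.* Put $G(\mathbf x,\mathbf y)=\sum_ic(x_i,y_i)$. Matching $\Lambda_{a\mathbf x}$ and $\Lambda_{b\mathbf y}$ through the same $t$ yields the value $G(a\mathbf x,b\mathbf y)$. Thus $\mathcal A(\nu_{\boldsymbol\xi},\nu_{\boldsymbol\xi'})$ is at least
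$$S(p,p')=\sup\Big\{\sum_{\mathbf x,\mathbf y}G(a_{\mathbf{xy}}\mathbf x,b_{\mathbf{xy}}\mathbf y):\ a,b\ge0,\ \sum_{\mathbf y}a_{\mathbf{xy}}\le p_{\mathbf x},\ \sum_{\mathbf x}b_{\mathbf{xy}}\le p'_{\mathbf y}\Big\}.$$
As a function of arbitrary nonnegative weights, $S$ is finite, nonnegative, concave and positively homogeneous. It therefore has a linear majorant that touches it at the interior point $(p,p')$. Write its coefficients as $c_*\phi(\mathbf x)$ and $c_*\psi(\mathbf y)$. They are nonnegative and satisfy, for all $a,b\ge0$,
$$S(p,p')=c_*\{\mathbb E\phi(\boldsymbol\xi)+\mathbb E\psi(\boldsymbol\xi')\},\qquad G(a\mathbf x,b\mathbf y)\le c_*\{a\phi(\mathbf x)+b\psi(\mathbf y)\}.\tag{5}$$

*Step 3: A pointwise bound.* We have
$$c(a,b)\ge c_*\min\{a,b,\sqrt{ab/k}\}.\tag{6}$$
Indeed, if $1/k\le a/b\le k$, then $(a,b)=\sqrt{ab/k}\,(m,k/m)$ for some $m\in[1,k]$. If $b\ge ka$, then $c(a,b)\ge a\,c(1,k)$, and the case $a\ge kb$ is symmetric.

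Let $\lambda=\langle\mathbf x,\mathbf y\rangle/k$ and $\bar\lambda=\max\{1,\lambda\}$. The number $x_iy_i/k$ is at most each of $x_i$, $y_i$ and $\bar\lambda$. So (6) gives $c(x_i,\bar\lambda y_i)\ge c_*x_iy_i/k$. Summing over $i$, and using (5) and symmetry,
$$\phi(\mathbf x)+\bar\lambda\psi(\mathbf y)\ge\lambda,\qquad\bar\lambda\phi(\mathbf x)+\psi(\mathbf y)\ge\lambda.\tag{7}$$

*Step 4: Averaging.* We must show that $\mathbb E\phi+\mathbb E\psi\ge1$. Let $\phi_0,\psi_0$ be the minima of $\phi,\psi$, and let $d=1-\phi_0-\psi_0$. We may assume $d>0$. Fix $\mathbf y$ with $\psi(\mathbf y)=\psi_0$. We claim that, for every $\mathbf x$,
$$\phi(\mathbf x)-\phi_0\ge(1-\psi_0)(\lambda-1+d).$$
If $\lambda\ge1$, (7) gives $\phi(\mathbf x)-\phi_0\ge(1-\psi_0)(\lambda-1)+d$. If $\lambda<1$, it gives $\phi(\mathbf x)-\phi_0\ge(\lambda-1+d)_+$. Either bound implies the claim.

The mean of $\lambda$ over $\mathbf x$ is $\sum_iy_i/k=1$. Hence $\mathbb E\phi\ge\phi_0+(1-\psi_0)d$, and symmetrically $\mathbb E\psi\ge\psi_0+(1-\phi_0)d$. Adding these gives $\mathbb E\phi+\mathbb E\psi\ge1+d^2$. □

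7.8. *Proof of Corollary 8.* With $\chi(v)=e^{v/2}q(e^v)$, a change of variable gives
$$c(m,k/m)=\sqrt k\,\varrho(\log(m^2/k)),\qquad\varrho(h)=\int_{\mathbb R}\chi(v)\chi(v+h)\,dv.$$
Since $\chi$ is unimodal, $\varrho$ is even and nonincreasing in $|h|$, a classical fact [9]. Indeed, the superlevel sets of $\chi$ are nested intervals, and the overlap of two nested intervals cannot grow as one is shifted away. As $|\log(m^2/k)|\le\log k$ on $[1,k]$, the minimum in Theorem 7 is attained at $m=1$. □

7.9. *Proof of Theorem 9.* Normalize as in Section 7.7, so that $\boldsymbol\xi=(1+u,1-u)$ and $\boldsymbol\xi'=(1+v,1-v)$. Here $u,v$ take values in $[-1,1]$ and have mean zero. Realize both as nondecreasing functions on $(0,1)$. Then
$$\mathcal A(\nu_{\boldsymbol\xi},\nu_{\boldsymbol\xi'})\ge c(1,2)\int_0^1g(u,v),\qquad g(u,v)=\frac{c(1+u,1+v)+c(1-u,1-v)}{c(1,2)}.$$
The function $g$ is concave and nonnegative on $[-1,1]^2$. On the diagonal it equals $2M/c(1,2)\ge\sqrt2$. It equals 1 at $(\pm1,0)$ and $(0,\pm1)$, so it is at least 1 where $|u-v|=1$. Writing $d=|u-v|$, concavity gives
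$$g\ge1+(\sqrt2-1)(1-d)_+-(d-1)_+.$$
Since $3(\sqrt2-1)>1$, it suffices to show that $\int(1-d)_+\ge3D$, where $D=\int(d-1)_+$. We may assume $D>0$.

After exchanging $u$ and $v$ if necessary, split $(0,1)$ into consecutive intervals $I_-,I_0,I_+$. On $I_-$ both functions are nonpositive, on $I_0$ we have $u\le0\le v$, and on $I_+$ both are nonnegative. Put
$$A=\sup_{I_0}|u|,\qquad B=\sup_{I_0}v,\qquad a=\int_{I_0}|u|,\qquad b=\int_{I_0}v.$$
Only $I_0$ contributes to $D$, so $A+B>1$. On $I_0$ we have $(d-1)_+\le|u|v$, whence $D\le\min\{Ab,Ba\}$.

Because the means vanish, $|I_+|\ge a$ and $|I_-|\ge b$. By monotonicity, $|u|\ge A$ on $I_-$ and $v\ge B$ on $I_+$. Using the zero means again,
$$\int_{I_-}|v|\ge b+Ba,\qquad\int_{I_+}u\ge a+Ab.$$
Finally, $1-d\ge|uv|$ on $I_-\cup I_+$. Therefore
$$\int(1-d)_+\ge A(b+Ba)+B(a+Ab)\ge(2+A+B)D\ge3D.\qquad\square$$

7.10. *Proof of Theorem 10.* We begin with (ii). For $1\le m\le\sqrt k$ and $n=k/m$, write
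$$(m,n)=\frac{km-n}{k-1}(1,1)+\frac{n-m}{k-1}(1,k).$$
Superadditivity and $c(1,1)\ge c(1,k)/\sqrt k$ give
$$c(m,n)\ge\frac{m+\sqrt k/m}{1+\sqrt k}\,c(1,k)\ge\vartheta\,c(1,k),\qquad\vartheta=\frac{2k^{1/4}}{1+\sqrt k}.$$
Let $x=c(1,k)/M\le\sqrt k$. By Theorem 7 and the symmetry of $c$, the first ratio is at most
$$\frac{k-\vartheta x}{k-x}\le\frac{\sqrt k-\vartheta}{\sqrt k-1}=1+\frac{(k^{1/4}-1)^2}{k-1}.$$
The integrand in Theorem 5 is at least $q(kt)^2$. The second ratio is therefore at most $(k-1)/(k-\sqrt k)=1+k^{-1/2}$.

For (i) and (iii), take $q=\sum_{j=1}^Nk^{-j/2}1_{(0,k^j)}$. For $a\le b\le ka$,
$$c(a,b)=\sum_{j,l=1}^Nk^{-(j+l)/2}\min\{ak^j,bk^l\}=a\sum_{j\le l}k^{-(l-j)/2}+b\sum_{j>l}k^{-(j-l)/2}.$$
Dividing by $M=c(1,1)$ and letting $N\to\infty$, we obtain
$$\frac{c(a,b)}M\to\ell(a,b):=\frac{\sqrt k\,a+b}{\sqrt k+1},\qquad\ell(1,k)=\sqrt k.$$
For an $m\times n$ table with $mn\ge k$ and $m\le n\le km$, the lower bound in Section 7.7 now gives
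$$\liminf_{N\to\infty}\frac{\mathcal W_*(\nu^{\rm row},\nu^{\rm col})^2}{\delta_k^2}\ge\frac{k-\ell(m,n)}{k-\sqrt k}.\tag{8}$$

With $m=2$ and $n=\lceil k/2\rceil$, the right-hand side exceeds 1 whenever $\sqrt k<\lfloor k/2\rfloor$, which holds for all $k\ge6$. With $k=m^4$ and $n=m^3$, it equals $1+(m-1)^2/(k-1)$. With $m=\lceil k^{1/4}\rceil$ and $n=\lceil k^{3/4}\rceil$, we have $\ell(m,n)=O(k^{1/4})$, so it equals $1+k^{-1/2}-O(k^{-3/4})$.

Replacing $q$ by $\tilde q$ moves each $\nu_{\boldsymbol\xi}$ by at most $\sqrt k\,\|q-\tilde q\|_2$. The smoothing of Section 7.5 therefore transfers all three conclusions to regular marginals. □
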